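# An Entropy Inequality for DDIM Inversion and the Capacity Cost of Trajectory Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging $T$ denoising steps of a $K$-component Gaussian mixture teacher produces $K^T$ affine components. This growth has been proposed as the reason why multimodal data are hard to distill. We show that the true cost is nearly linear in $K$. For arbitrary weights, means and covariances, a one-step student with $N\ge K$ affine experts matches the teacher's continuous-time flow with loss $O((K/N)\log K\log\log d)$, in units of the largest total variance of a component. A lower bound shows that the rate $K/N$ is optimal up to logarithmic factors for $N$ up to nearly $K^2$. Both results rest on an inequality that holds for all distributions: the mean squared distance between the latent codes that two diffusion models assign to the same sample is at most their Kullback–Leibler divergence times a factor that is doubly logarithmic in the noise range. We also prove that, under every merge plan, small local errors are amplified by a factor whose expected logarithm is at most $1+\log K$, whatever the dimension and the separation of the modes.

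## 1. Introduction

A deterministic diffusion sampler turns a Gaussian seed into a sample by following a long denoising trajectory [3, 4]. Each step costs a network evaluation. Trajectory distillation [5–8] removes this cost by training a student to reproduce the whole seed-to-sample map at once. Two questions decide how well this can work: how much larger than the teacher must the student be, and how much are errors amplified when pieces of the trajectory are merged?

Gao and Li [1] formulated both questions for Gaussian mixtures. One teacher step is a mixture of $K$ affine experts, and $T$ steps expand into $K^T$ experts. They argued from this count that a student of fixed size must incur an error that grows with the horizon. Their theorem bounds this error from above by a clustering residual, but it gives neither a rate nor a lower bound. For error propagation they used the teacher's global Lipschitz constant. The bound on this constant obtained later in [2] is exponential in the squared separation of the modes.

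In this paper we answer both questions in terms of the entropy $H\le\log K$ of the mixture weights. The main idea is to run the flow from data to noise. Take a sample from component $k$ and invert it twice, once with the mixture and once with component $k$ alone. The two seeds have length about $\sqrt d$, but we prove that their distance is only about $\sqrt H$. The full teacher is therefore one of just $K$ affine maps, applied to a slightly displaced seed. Table 1 summarizes the consequences.

**Table 1.** Trajectory distillation of a $K$-component Gaussian mixture.

| Aspect | Previous analyses [1, 2] | This paper |
|---|---|---|
| Merged teacher | $K^T$ affine components | $K$ affine maps and a small seed displacement (Theorem 4.4) |
| Loss, upper bound | Clustering residual | $\widetilde O(K/N)$ with $N$ experts (Theorem 5.1) |
| Loss, lower bound | None | $\widetilde\Omega(K/N)$ for $N$ up to nearly $K^2$ (Theorem 5.3) |
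| Error amplification | Global Lipschitz constant | $\mathrm e^S$ for small errors, with $\mathbb E S\le 1+H$ (Theorem 6.3) |

Our contributions are the following.

- **An entropy inequality for inversion.** For any two distributions, the mean squared distance between their latent codes is at most $\mathrm e\log(1+\Lambda)$ times their KL divergence, where $\Lambda$ is the length of the log-SNR range (Section 4.1). No regularity is assumed and the dimension does not appear.
- **Nearly linear student size.** For every nondegenerate Gaussian mixture, $O(K\varepsilon^{-2}\log K\log\log d)$ experts give loss $\varepsilon^2$. If the components have effective rank much larger than $\log K\log\log d$, then $K$ experts already give small loss (Section 5.1).
- **A matching lower bound.** We construct mixtures on which every $N$-expert student has loss $\widetilde\Omega(K/N)$, even with arbitrary gates (Section 5.2).
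- **Error propagation without a Lipschitz assumption.** A single amplification factor, controlled by $H$, applies to all merge plans (Section 6).

As in the theory of [1], the teacher has exact scores and the student's gates are unrestricted. Our approximation results count experts. They do not bound the cost of computing or training the gates.

## 2. Related work

Our argument connects the approximation theory of distillation with entropy methods for transport maps.

**Diffusion trajectory distillation.** Vanilla distillation [5], progressive distillation [6], consistency models [7] and BOOT [8] merge teacher steps in different orders. Gao and Li [1] compared these orders for Gaussian data and introduced the mixture-of-experts model used here. Gao, Li, Shi and Zhou [2] approximate the flow of an isotropic mixture by deep residual compositions and give a Grönwall stability certificate. They note that their criterion for the difficulty of one-step distillation is not an approximation lower bound. A separate literature bounds the number of score evaluations needed to sample from mixtures and related distributions [16–18]. It does not address the size of a merged operator.

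**Transport along the heat flow.** The seed-to-sample map is the Kim–Milman map [9], which builds on work of Otto and Villani [15]. Lipschitz bounds for it and for its inverse appear in [9, 10]. Its stability with respect to the target is studied in [11, 12] under regularity assumptions. We study the inverse map, and need no such assumptions. Theorem 4.2 is an analogue of Talagrand's transport inequality [13] and of its version for triangular maps [14]. In Section 6 we average the logarithmic expansion rate over trajectories, an idea used by Crippa and De Lellis [19] for Sobolev vector fields.

## 3. Background

We fix notation for the probability flow in Section 3.1, for the teacher in Section 3.2 and for the student in Section 3.3. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

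### 3.1. The probability flow

For a probability measure $p$ on $\mathbb R^d$, let $X_\tau=X_0+\sqrt\tau\,\epsilon$, where $X_0\sim p$ and $\epsilon\sim\mathcal N(0,I)$ are independent. Let $p_\tau$ be the density of $X_\tau$ and $s_\tau=\nabla\log p_\tau$. The probability flow is

$$\frac{dx_\tau}{d\tau}=-\frac12 s_\tau(x_\tau).\tag{1}$$

Decreasing $\tau$ generates a sample, and increasing $\tau$ is *DDIM inversion*. We denote the solution map by $\Psi_{\tau_1\leftarrow\tau_0}$. The next fact is known; see [10].

**Lemma 3.1 (Inversion is Lipschitz).** *For $0<\tau_0<\tau_1$, the map $\Psi_{\tau_1\leftarrow\tau_0}$ is defined everywhere, sends $p_{\tau_0}$ to $p_{\tau_1}$, and is $\sqrt{\tau_1/\tau_0}$-Lipschitz.*

*Proof of Lemma 3.1.* The score is smooth, and Tweedie's formula gives

$$\nabla s_\tau=\tau^{-2}\operatorname{Cov}(X_0\mid X_\tau)-\tau^{-1}I\succeq-\tau^{-1}I.$$

This one-sided bound excludes blow-up as $\tau$ increases. It also gives $\frac{d}{d\tau}|u|^2\le|u|^2/\tau$ for the difference $u$ of two solutions. The heat equation for $p_\tau$ is the continuity equation of (1), so Liouville's formula gives the claim about the laws. ∎

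### 3.2. Gaussian mixture teachers

**Assumption 3.2 (Gaussian mixture).** *The data distribution is $p=\sum_k\pi_k\mathcal N(\mu_k,\Sigma_k)$, with at most $K$ components, $\Sigma_k\succ0$ and $\operatorname{tr}\Sigma_k\le1$.*

The trace condition only fixes the unit of length. Write $H=\sum_k\pi_k\log(1/\pi_k)$. At noise level $\tau$, component $k$ has density $p_{k,\tau}$, score $s_{k,\tau}(x)=-(\Sigma_k+\tau I)^{-1}(x-\mu_k)$ and posterior weight $\gamma_{k,\tau}=\pi_kp_{k,\tau}/p_\tau$. Thus $s_\tau=\sum_k\gamma_{k,\tau}s_{k,\tau}$. Define

$$F_\tau=\sum_k\gamma_{k,\tau}|s_{k,\tau}-s_\tau|^2,\qquad J(\tau)=\mathbb E F_\tau(X_\tau).$$

De Bruijn's identity, applied to the mixture and to each component, shows that the mutual information between the label and $X_\tau$ satisfies $\frac d{d\tau}\mathrm I(k;X_\tau)=-J(\tau)/2$. Hence

$$\int_0^\infty J(\tau)\,d\tau\le2H.\tag{2}$$

To pass to the variance-preserving convention of [1], set $\tau=\tan^2\theta$ and $z_\theta=x_\tau\cos\theta$. Then (1) becomes $dz_\theta/d\theta=V(z_\theta,\theta)$, where

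$$V(z,\theta)=\mathbb E[\,\epsilon\cos\theta-X_0\sin\theta\mid X_0\cos\theta+\epsilon\sin\theta=z\,].$$

This field is a posterior average of finitely many affine fields. It is smooth on $\mathbb R^d\times[0,\pi/2]$ and grows at most linearly, so its flow consists of diffeomorphisms.

The *seed map* $Z_\tau$ sends $x_\tau$ to $z_{\pi/2}=\lim_{\tau'\to\infty}x_{\tau'}/\sqrt{\tau'}$. It transports $p_\tau$ to $\mathcal N(0,I)$, and Lemma 3.1 gives

$$\|DZ_\tau\|\le\tau^{-1/2}.\tag{3}$$

The *fully merged teacher* is $\mathcal T=Z_0^{-1}$.

A DDIM step from $\theta$ to $\theta-h$ is $z\mapsto z\cos h-V(z,\theta)\sin h$. This is a consistent one-step scheme, and its iterates grow at most linearly in the seed, uniformly over grids. By dominated convergence, the $T$-step composite operator $\mathcal T_T$ of [1] converges to $\mathcal T$ in $L^2$ as the mesh in $\theta$ tends to zero.

### 3.3. Affine mixture-of-experts students

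**Definition 3.3 (Approximation error).** *An $N$-expert student is a map $f(z)=\sum_{i=1}^N\omega_i(z)(A_iz+b_i)$ with measurable gates $\omega_i\ge0$ that sum to one. We set*

$$\mathcal E_N=\inf_f\ \mathbb E_{z\sim\mathcal N(0,I)}|f(z)-\mathcal T(z)|^2.$$

The square root of this infimum is $1$-Lipschitz in the target with respect to $L^2$. Thus $\mathcal E_N$ is also the limit of the approximation errors of $\mathcal T_T$ as the grid is refined.

Two simple cases show that counting terms in the expansion cannot determine the error. First, $\mathcal E_{d+1}=0$, because constant experts can be placed at the vertices of an arbitrarily large simplex. The second case is a common isotropic covariance.

**Proposition 3.4 (Isotropic mixtures merge exactly).** *If $\Sigma_k=\lambda I$ for all $k$, every composition of DDIM steps is a $K$-expert student.*

*Proof of Proposition 3.4.* A step from signal and noise coefficients $(\alpha,\sigma)$ to $(\alpha',\sigma')$ is $z\mapsto az+b\sum_k\gamma_k(z)\mu_k$, where

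$$a=\frac{\alpha'\alpha\lambda+\sigma'\sigma}{\alpha^2\lambda+\sigma^2}\ge0,\qquad b=\frac{\sigma(\alpha'\sigma-\alpha\sigma')}{\alpha^2\lambda+\sigma^2}\ge0.$$

A composition therefore has the form $z\mapsto\bar az+\bar b\sum_k\omega_k(z)\mu_k$. Here $\bar a,\bar b$ are constants and $\omega(z)$ is a convex combination of the posterior vectors along the trajectory. Take the experts $\bar az+\bar b\mu_k$. ∎

Proposition 3.4 covers the eight-mode experiment of [1], so the error observed there is not caused by a shortage of experts. The substantive problem concerns general covariances in high dimension.

## 4. An entropy inequality for DDIM inversion

In Section 4.1 we compare the inversion maps of two arbitrary distributions. In Section 4.2 we apply the comparison to a mixture and its components.

### 4.1. Arbitrary data distributions

Let $p,q$ be probability measures on $\mathbb R^d$, and put $\kappa(\tau)=\mathrm{KL}(p_\tau\|q_\tau)$, a nonincreasing function. Draw one point from $p_{\tau_0}$. Let $x^p_\tau$ and $x^q_\tau$ be its inversions under $p$ and under $q$.

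Bounding the difference of the two velocities directly loses a factor $\Lambda=\log(\tau_1/\tau_0)$. We instead treat the state at a lower noise level $b(\tau)$ as the data, and charge the separation of the trajectories only to the information lost between $b(\tau)$ and $\tau$.

**Proposition 4.1 (Comparison with a moving reference level).** *Let $b$ be continuous, with $0<b(\tau)<\tau$ and $\kappa(b(\tau))<\infty$. Then*

$$\frac{\mathbb E|x^p_{\tau_1}-x^q_{\tau_1}|^2}{\tau_1}\le\exp\left(\int_{\tau_0}^{\tau_1}\frac{b(\tau)}{\tau-b(\tau)}\frac{d\tau}\tau\right)\int_{\tau_0}^{\tau_1}\bigl(\kappa(b(\tau))-\kappa(\tau)\bigr)\frac{d\tau}\tau.$$

*Proof of Proposition 4.1.* Fix $\tau$, and write $b=b(\tau)$ and $\delta=\tau-b$. Let $P_x$ and $Q_x$ be the laws of $X_b$ given $X_b+\sqrt\delta\,\epsilon'=x$ under $p$ and under $q$, where $\epsilon'$ is fresh Gaussian noise. Denote their means by $m^p(x)$ and $m^q(x)$. Tweedie's formula gives $s^p_\tau(x)=(m^p(x)-x)/\delta$, and likewise for $q$.

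The function $\psi(u)=\log\int\exp(\langle u,y\rangle/\delta)\,Q_x(dy)$ is convex and vanishes at zero. The tilt of $Q_x$ by this exponential is $Q_{x+u}$, so $\nabla\psi(u)=m^q(x+u)/\delta$. The Donsker–Varadhan inequality, followed by convexity, gives

$$\frac{\langle u,m^p(x)\rangle}\delta\le\mathrm{KL}(P_x\|Q_x)+\psi(u)\le\mathrm{KL}(P_x\|Q_x)+\frac{\langle u,m^q(x+u)\rangle}\delta.$$

Consequently, for all $x$ and $u$,

$$\langle u,s^p_\tau(x)-s^q_\tau(x+u)\rangle\le\mathrm{KL}(P_x\|Q_x)+\frac{|u|^2}{\tau-b}.\tag{4}$$

Take $x=x^p_\tau$ and $u=x^q_\tau-x^p_\tau$. By (1), the left side of (4) equals $\frac d{d\tau}|u|^2$. Therefore

$$\frac d{d\tau}\frac{|u|^2}\tau\le\frac{b}{\tau(\tau-b)}\,\frac{|u|^2}\tau+\frac{\mathrm{KL}(P_x\|Q_x)}\tau.$$

Apply Grönwall's inequality along each trajectory, with $u=0$ at $\tau_0$, and take expectations. Since $x^p_\tau\sim p_\tau$, the chain rule for relative entropy gives $\mathbb E\,\mathrm{KL}(P_x\|Q_x)=\kappa(b)-\kappa(\tau)$. ∎

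**Theorem 4.2 (Entropy inequality for inversion).** *If $\mathrm{KL}(p\|q)<\infty$ and $\Lambda=\log(\tau_1/\tau_0)$, then*

$$\mathbb E\left|\frac{x^p_{\tau_1}}{\sqrt{\tau_1}}-\frac{x^q_{\tau_1}}{\sqrt{\tau_1}}\right|^2\le\mathrm e\log(1+\Lambda)\,\bigl(\mathrm{KL}(p\|q)-\mathrm{KL}(p_{\tau_1}\|q_{\tau_1})\bigr).$$

*Proof of Theorem 4.2.* Apply Proposition 4.1 with $b(\tau)=\tau/M$ and $M=1+\Lambda$. The exponential factor is $\exp(\Lambda/(M-1))=\mathrm e$. The second integral telescopes to

$$\int_{\tau_0/M}^{\tau_0}\kappa(\tau)\frac{d\tau}\tau-\int_{\tau_1/M}^{\tau_1}\kappa(\tau)\frac{d\tau}\tau\le(\kappa(0)-\kappa(\tau_1))\log M.\qquad∎$$

For $p=\mathcal N(\mu,I)$ and $q=\mathcal N(0,I)$, the left side tends to $|\mu|^2=2\,\mathrm{KL}(p\|q)$ as $\tau_0\to0$ and $\tau_1\to\infty$. The inequality is therefore optimal up to its doubly logarithmic factor.

It has an immediate consequence for any labelled data. Let $\mathcal G$ be the unconditional generator from $\tau_1$ to $\tau_0$, written as a function of $z=x_{\tau_1}/\sqrt{\tau_1}$. Let $\mathcal G_k$ be the generator of class $k$.

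**Corollary 4.3 (Routing among conditional generators).** *If every $\mathcal G_k$ is $L$-Lipschitz and $\sqrt{\tau_1}\,z\sim p_{\tau_1}$, then*

$$\mathbb E\min_k|\mathcal G(z)-\mathcal G_k(z)|^2\le\mathrm e\log(1+\Lambda)\,L^2\,\mathrm I(k;X_0).$$

*Proof of Corollary 4.3.* Draw a labelled point at level $\tau_0$, and let $z$ and $z'$ be its unconditional and conditional codes. Then $\mathcal G(z)=\mathcal G_k(z')$, so $|\mathcal G(z)-\mathcal G_k(z)|\le L|z-z'|$. Apply Theorem 4.2 to each class and the full distribution. The KL divergences average to $\mathrm I(k;X_0)$. ∎

### 4.2. The structure of a merged Gaussian mixture teacher

Widely separated modes can make the relevant noise range arbitrarily long. A cancellation at high noise removes this dependence.

Draw $k\sim\pi$ and $w\sim\mathcal N(0,I)$ independently, and set

$$y_\tau=\mu_k+(\Sigma_k+\tau I)^{1/2}w,\qquad\tau_0=\frac1{4d^3},\qquad z=Z_{\tau_0}(y_{\tau_0}).\tag{5}$$

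The path $y_\tau$ solves (1) for component $k$. Its unconditional law is $p_\tau$, so $z\sim\mathcal N(0,I)$. Write $\ell_d=\log\log(16d)$.

**Theorem 4.4 (Seed displacement).** *Under Assumption 3.2, the coupling (5) satisfies*

$$\bigl\|\mathcal T(z)-\mu_k-\Sigma_k^{1/2}w\bigr\|_{L^2}\le\frac1d,\qquad\mathbb E|z-w|^2\le C(1+H)\,\ell_d.$$

*Proof of Theorem 4.4.* We treat three noise ranges.

*Low noise.* Tweedie's formula and Jensen's inequality give $\mathbb E|s_\tau(X_\tau)|^2\le d/\tau$. Integrating (1) yields $\|\mathcal T(z)-y_{\tau_0}\|_{L^2}\le\sqrt{d\tau_0}$. Also $\|y_{\tau_0}-y_0\|_{L^2}\le\sqrt{d\tau_0}$. Since $2\sqrt{d\tau_0}=1/d$, the first claim follows.

*High noise.* Let $\zeta_\tau=Z_\tau(y_\tau)$ and $D(\tau)=\mathbb E|\zeta_\tau-w|^2$. Each $\zeta_\tau$ is standard Gaussian, so $D(\tau)=2d-2\,\mathbb E\langle\zeta_\tau,w\rangle$. As $\tau\to\infty$ we have $y_\tau\cos\theta\to w$, hence $\zeta_\tau\to w$ pointwise. Uniform integrability gives $D(\tau)\to0$.

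The seed map is constant along mixture trajectories, which means $\partial_\tau Z_\tau=\frac12DZ_\tau s_\tau$. With all fields evaluated at $y_\tau$, it follows that

$$\frac{d\zeta_\tau}{d\tau}=\frac12DZ_\tau(s_\tau-s_{k,\tau}),\qquad D'(\tau)=\mathbb E\langle w,DZ_\tau(s_{k,\tau}-s_\tau)\rangle.$$

Since $\mathbb E[s_{k,\tau}-s_\tau\mid y_\tau]=0$, we may replace $w$ in the last expression by

$$w+\sqrt\tau\,s_\tau=\sqrt\tau\,(s_\tau-s_{k,\tau})+\bigl(I-(I+\Sigma_k/\tau)^{-1/2}\bigr)w.$$

The final term has $L^2$ norm at most $1/(2\tau)$, because $0\le1-(1+t)^{-1/2}\le t/2$ for $t\ge0$ and $\operatorname{tr}\Sigma_k^2\le1$. By (3),

$$|D'(\tau)|\le J(\tau)+\tfrac12\tau^{-3/2}\sqrt{J(\tau)}.$$

Integrating over $[1,\infty)$ and using (2) and Cauchy–Schwarz, we obtain $D(1)\le2H+\frac12\sqrt H$.

*Intermediate noise.* We have $z=Z_1(\Psi_{1\leftarrow\tau_0}(y_{\tau_0}))$, and $Z_1$ is $1$-Lipschitz. Apply Theorem 4.2 to each component and the mixture, and average over $k$:

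$$\mathbb E|z-\zeta_1|^2\le\mathbb E|\Psi_{1\leftarrow\tau_0}(y_{\tau_0})-y_1|^2\le\mathrm e\log\bigl(1+\log(4d^3)\bigr)H.$$

Together with the bound on $D(1)$, this proves the second claim. ∎

## 5. Approximation error in the Gaussian mixture regime

We now determine how the error depends on the number of experts. Section 5.1 constructs a student, and Section 5.2 shows that its rate cannot be improved.

### 5.1. A student of nearly linear size

By Theorem 4.4, the expert $g_k(z)=\mu_k+\Sigma_k^{1/2}z$ misses the teacher by approximately $\Sigma_k^{1/2}(w-z)$. This vector can be large only along the leading eigenvectors of $\Sigma_k$, so we spend the additional experts there. Let $\lambda_j(\Sigma)$ be the $j$th largest eigenvalue of $\Sigma$, with $\lambda_j=0$ for $j>d$.

**Theorem 5.1 (Upper bound).** *Under Assumption 3.2, for every $N\ge K$,*

$$\mathcal E_N\le C(1+H)\,\ell_d\,\max_k\lambda_{\lfloor N/K\rfloor}(\Sigma_k)+\frac2{d^2}.\tag{6}$$

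*In particular,*

$$\mathcal E_N\le C(1+\log K)\,\ell_d\,\frac KN.\tag{7}$$

*Proof of Theorem 5.1.* Let $r=\lfloor N/K\rfloor-1$. If $r\ge d$, then $N\ge d+1$ and $\mathcal E_N=0$. Assume $r<d$.

Let $U_k$ be the span of the leading $r$ eigenvectors of $\Sigma_k$. Choose a simplex $\Delta_k\subset U_k$ with $r+1$ vertices that contains the ball of radius $R$ in $U_k$. As experts, take the translates of each $g_k$ by the vertices of $\Delta_k$. There are at most $N$ of them.

Given $z$, select a point of $\bigcup_k(g_k(z)+\Delta_k)$ nearest to $\mathcal T(z)$, breaking ties by the index. Use its barycentric coordinates as gates. Under the coupling (5), the loss is at most $\mathbb E\operatorname{dist}(\mathcal T(z),g_k(z)+\Delta_k)^2$. By dominated convergence as $R\to\infty$,

$$\mathcal E_N\le\mathbb E\bigl|P_{U_k^\perp}(\mathcal T(z)-g_k(z))\bigr|^2\le\frac2{d^2}+2\max_k\lambda_{r+1}(\Sigma_k)\,\mathbb E|w-z|^2.$$

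Theorem 4.4 gives (6). Both $\lambda_{r+1}(\Sigma_k)$ and $d^{-2}$ are at most $1/(r+1)\le2K/N$, which gives (7). ∎

For $N=K$ the student routes each seed to a single expert $g_k$. If every component has effective rank $\operatorname{tr}\Sigma_k/\|\Sigma_k\|\ge r_{\mathrm{eff}}$, its loss is $O((1+H)\ell_d/r_{\mathrm{eff}})$. High-dimensional components thus make a student with the teacher's own number of experts accurate.

### 5.2. A matching lower bound

The output of a student lies in the span of its experts, but this span moves with the seed. The next lemma shows that it cannot follow many orthogonal directions.

**Lemma 5.2 (Affine experts reach few directions).** *Let $z\sim\mathcal N(0,I_d)$. Let $\nu$ be uniform on $\{1,\dots,n\}$, with $n\ge2$ and with arbitrary dependence on $z$. Let $\xi_1,\dots,\xi_n$ be orthonormal. If $P(z)$ is the orthogonal projection onto the span of $M$ fixed affine maps evaluated at $z$, then*

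$$\mathbb E|P(z)\xi_\nu|^2\le C\sqrt{M/n}\,\log n.$$

*Proof of Lemma 5.2.* Let $m=\lceil2\log^2n\rceil$. Write $z=G\vartheta$, where $G$ is a standard Gaussian $d\times m$ matrix and $\vartheta$ is an independent uniform unit vector in $\mathbb R^m$. Given $G$, the values of all $M$ maps lie in a subspace $W_G$ of dimension at most $M(m+1)$ that does not depend on $\vartheta$.

Put $a_i=|P_{W_G}\xi_i|^2$, $\phi_i(z)=\mathbb P(\nu=i\mid z)$ and $t_i=\mathbb E_\vartheta\,\phi_i(G\vartheta)$. Then $\sum_ia_i^2\le\sum_ia_i\le M(m+1)$, so

$$\mathbb E|P(z)\xi_\nu|^2\le\mathbb E\sum_it_ia_i\le\Bigl(M(m+1)\,\mathbb E\sum_it_i^2\Bigr)^{1/2}.$$

Let $\vartheta'$ be an independent copy of $\vartheta$ and let $\varrho=\langle\vartheta,\vartheta'\rangle$. Given these two vectors, $G\vartheta$ and $G\vartheta'$ are standard Gaussians with correlation $\varrho$. Gaussian hypercontractivity [20] states that $\mathbb E_G\,\phi(G\vartheta)\phi(G\vartheta')\le\|\phi\|_{L^{1+|\varrho|}}^2$. Since $0\le\phi_i\le1$ and $\mathbb E\phi_i=1/n$,

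$$\mathbb Et_i^2\le\mathbb E\,n^{-2/(1+|\varrho|)}\le n^{-2}\,\mathbb E\,n^{2|\varrho|}.$$

A coordinate of a uniform unit vector satisfies $\mathbb E\,\mathrm e^{t\varrho}\le\mathrm e^{t^2/(2m)}$. Hence $\mathbb E\,n^{2|\varrho|}\le2\mathrm e$, and $\mathbb E\sum_it_i^2\le2\mathrm e/n$. ∎

Our hard mixture uses the following effect. When $r$ modes compete for a trajectory, the runner-up displaces the seed in its own direction before it loses. We choose the winner's covariance so that it copies this displacement into coordinates used by no other component. The output then records both the winner and the runner-up, in one of about $Kr$ orthogonal directions.

**Theorem 5.3 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Whenever $2\le K\le N\le cK^2/\log^7K$, some mixture satisfying Assumption 3.2 in dimension $d\le3K^2$ has*

$$\mathcal E_N\ge\frac{c}{\log^8K}\cdot\frac KN.$$

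*Proof of Theorem 5.3.* Let $r=\lceil C_1(N/K)\log^7K\rceil$, where the absolute constant $C_1$ is chosen in Step 4. Taking $c$ small ensures that $2\le r\le K$ and that $K$ is as large as needed.

*Step 1: the mixture.* Let $n_0=\lfloor K/r\rfloor$. The labels are the pairs $k=(h,i)$ with $h\le n_0$ and $i\le r$, all of equal weight. Take an orthonormal basis consisting of vectors $e_h$ for $h\le n_0$, $v_j$ for $j\le r$, and $\xi_{k,j}$ for each label $k$ and each $j\le r$. Thus $Kr/2\le d=n_0+r+n_0r^2\le3K^2$.

Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{v_j+\xi_{k,j}:j\le r\}$, and set

$$\mu_k=R(e_h+v_i),\qquad\Sigma_k^{1/2}=\beta\,\Pi_k+\eta I,\qquad\beta=\frac1{2\sqrt r},\quad\eta=\frac1{4\sqrt d}.$$

Then $\operatorname{tr}\Sigma_k\le(\beta\sqrt r+\eta\sqrt d)^2\le1$ and $\|\Sigma_k^{1/2}\|\le2\beta$.

Use the coupling (5), with $k=(h,i)$. Let $j$ maximize $\langle w,v_j\rangle$ over $j\ne i$. The pair $\nu=(k,j)$ is uniform on $n=n_0r(r-1)\ge Kr/4$ values.

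*Step 2: large separation.* We claim that, as $R\to\infty$ with everything else fixed,

$$\mathbb E|\langle w-z,\xi_\nu\rangle|\to0,\qquad\mathbb E\bigl[\max_l\langle z,v_l\rangle-\langle z,v_i\rangle\bigr]\to0.\tag{8}$$

Let $\tilde x=\Psi_{R\leftarrow\tau_0}(y_{\tau_0})$ be the mixture inversion at noise level $\tau=R$. Theorem 4.2, averaged over components, gives

$$R^{-1}\mathbb E|\tilde x-y_R|^2\le\mathrm e\log\bigl(1+\log(R/\tau_0)\bigr)\bigl(H-\mathrm I(k;X_R)\bigr).$$

The means are at least $\sqrt2R$ apart, while $\mathbb E|y_R-\mu_k|^2\le dR+1$. The nearest mean therefore identifies $k$ with error probability $O(1/R)$. Fano's inequality gives $H-\mathrm I(k;X_R)=O(R^{-1}\log R)$. It follows that

$$(\tilde x-\mu_k)/\sqrt R\to w\quad\text{in }L^2.\tag{9}$$

Now let $q$ be the uniform distribution on the means, and let $z^\circ$ be the seed of $\tilde x$ under $q$. This seed exists because the field $V$ of $q$ is smooth, with linear growth, for $\theta$ bounded away from zero. Joint convexity of relative entropy gives

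$$\mathrm{KL}(p_\tau\|q_\tau)\le\max_k\mathrm{KL}\bigl(\mathcal N(0,\Sigma_k+\tau I)\,\|\,\mathcal N(0,\tau I)\bigr)\le\frac1{2\tau}.$$

Apply Proposition 4.1 from level $R$ with $b(\tau)=\sqrt\tau$, and let the upper endpoint tend to infinity. Both integrals are $O(R^{-1/2})$, so Fatou's lemma gives $\mathbb E|z-z^\circ|^2\to0$.

Under $q$, the score along each basis vector $\xi$ is $-\langle x,\xi\rangle/\tau$. Hence $\langle z^\circ,\xi\rangle=\langle\tilde x,\xi\rangle/\sqrt R$. Together with (9), this proves the first part of (8).

The measure $q$ is invariant under the reflection that exchanges any two of the vectors $v_l$. Its flow preserves the mirror hyperplanes, so no trajectory crosses one. By (9), with probability tending to one, $\langle\tilde x,v_l\rangle$ is largest at $l=i$. The same then holds for $z^\circ$. The second variable in (8) thus tends to zero in probability. It is bounded by $2|z|$, whose law does not depend on $R$, so its expectation tends to zero.

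*Step 3: the displacement caused by the runner-up.* Let $M_1\ge M_2$ be the two largest of the $r$ independent standard Gaussians $\langle z,v_l\rangle$. Since $j\ne i$,

$$\langle z,v_j\rangle\le M_2+(M_1-\langle z,v_i\rangle).$$

The variable $\langle w,v_j\rangle$ is the maximum of $r-1$ independent standard Gaussians. Deleting a random one of $r$ such variables shows that its mean is $(1-\frac1r)\mathbb EM_1+\frac1r\mathbb EM_2$. By (8),

$$\mathbb E\langle w-z,v_j\rangle\ge(1-\tfrac1r)\,\mathbb E(M_1-M_2)-o(1).$$

Let $\varphi$ and $Q$ be the standard Gaussian density and upper tail. The Mills ratio satisfies $Q(t)/\varphi(t)\ge1/(1+t_+)$ [21]. By Jensen's inequality,

$$\mathbb E(M_1-M_2)=\int rQ(t)(1-Q(t))^{r-1}dt=\mathbb E\frac{Q(M_1)}{\varphi(M_1)}\ge\frac1{1+\sqrt{2\log(r+1)}}.$$

Finally, $\Sigma_k^{1/2}\xi_\nu=\frac\beta2v_j+(\frac\beta2+\eta)\xi_\nu$. Using (8) once more, we can fix $R$ so large that

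$$\mathbb E\langle\Sigma_k^{1/2}(w-z),\xi_\nu\rangle\ge a:=\frac{c_0\beta}{\sqrt{\log K}},\tag{10}$$

where $c_0>0$ is absolute.

*Step 4: no student reproduces it.* Let $f$ be any $N$-expert student with finite loss. Put $\delta=\|f-\mathcal T\|_{L^2}+1/d$ and $Y=f(z)-g_k(z)$. Theorem 4.4 gives

$$\|Y-\Sigma_k^{1/2}(w-z)\|_{L^2}\le\delta,\qquad\|w-z\|_{L^2}\le C\log^{3/4}K.$$

The vector $Y$ lies in the span of at most $N+K\le2N$ affine maps evaluated at $z$, namely the experts of $f$ and all the maps $g_l$. Let $P(z)$ project onto this span. By Lemma 5.2 and the choice of $r$,

$$\chi:=\|P(z)\xi_\nu\|_{L^2}\le C\Bigl(\frac{N\log^2K}{Kr}\Bigr)^{1/4}\le CC_1^{-1/4}\log^{-5/4}K.$$

Also $\chi\le1$. Combining these estimates with (10),

$$a-\delta\le\mathbb E\langle Y,P(z)\xi_\nu\rangle\le\chi\|Y\|_{L^2}\le\delta+\frac{CC_1^{-1/4}\beta}{\sqrt{\log K}}.$$

Choose $C_1$ so that the last term is at most $a/2$. Then $\delta\ge a/4$. Since $1/d\le2/(Kr)\le a/8$ for large $K$, we get $\|f-\mathcal T\|_{L^2}\ge a/8$. Therefore $\mathcal E_N\ge c_0^2/(256\,r\log K)$, which is the claimed bound. ∎

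Theorems 5.1 and 5.3 show that the worst-case loss is $K/N$, up to logarithmic factors, throughout the stated range. The case $N=K$ confirms the expectation of [1] that a student with $K$ experts can have an unavoidable error. The lower bound uses widely separated modes, and its loss is measured against the variance within a mode.

## 6. Error propagation across merges

The flow expands distances only where the label is uncertain, and (2) limits the total expansion along a typical trajectory. In Section 6.1 we extend this control to a neighbourhood of the trajectory. In Section 6.2 we apply it to merge plans.

### 6.1. Expansion near a typical point

**Lemma 6.1 (Overlapping components have similar scores).** *For all $k,l$ and $\tau>0$,*

$$\int\sqrt{p_{k,\tau}\,p_{l,\tau}}\,\exp\bigl(\tau|s_{k,\tau}-s_{l,\tau}|^2/32\bigr)\,dx\le1.$$

*Proof of Lemma 6.1.* Rescale to $\tau=1$. The two precision matrices then satisfy $0\prec A,B\preceq I$. Put $G=(A+B)/2$, and write $A=G^{1/2}(I+E)G^{1/2}$ and $B=G^{1/2}(I-E)G^{1/2}$, with $\|E\|<1$.

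Completing the square gives $\sqrt{p_kp_l}=\mathrm e^{-b}\,\mathcal N(m,G^{-1})$. Here $a:=A(m-\mu_k)=-B(m-\mu_l)$, and

$$b=\tfrac14a^\top(A^{-1}+B^{-1})a-\tfrac14\log\det(I-E^2)\ge\tfrac12|a|^2+\tfrac14\operatorname{tr}E^2.$$

Under $\mathcal N(m,G^{-1})$, the vector $Y=s_l-s_k$ is Gaussian with mean $2a$ and covariance $4G^{1/2}E^2G^{1/2}\preceq4I$. Thus $\mathbb E|Y|^2\le16b$. Diagonalizing this covariance gives $\mathbb E\,\mathrm e^{|Y|^2/32}\le\mathrm e^{\mathbb E|Y|^2/16}\le\mathrm e^b$. ∎

**Lemma 6.2 (Local variation of the expansion rate).** *For every $\tau>0$,*

$$\mathbb E\sup_{|u|\le\sqrt\tau}|\nabla F_\tau(X_\tau+u)|\le C\tau^{-3/2}\log^{3/2}(\mathrm eK).$$

*Proof of Lemma 6.2.* Rescale to $\tau=1$, and define

$$W=\sum_{k,l}\gamma_k\gamma_l\,\mathrm e^{|s_k-s_l|^2/32}\ge1.$$

Since $\gamma_k\gamma_l\le\sqrt{\gamma_k\gamma_l}$, Lemma 6.1 gives $\mathbb EW(X_1)\le\sum_{k,l}\sqrt{\pi_k\pi_l}\le K$.

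Fix $x$. Choose $k$ with $\gamma_k(x)\ge1/K$, and let $a_l=|s_l(x)-s_k(x)|$. The Hessian of $\log(p_l/p_k)$ has norm at most one. Hence, for $|u|\le1$, we have $|s_l-s_k|(x+u)\le a_l+1$ and

$$\gamma_l(x+u)\le\frac{\gamma_l(x)}{\gamma_k(x)}\,\mathrm e^{a_l+1/2}\le K^2W(x)\,\mathrm e^{-a_l^2/32+a_l+1/2}\le\mathrm e^{17}K^2W(x)\,\mathrm e^{-a_l^2/64}.$$

Thus $\sum_l\gamma_l(x+u)\,\mathrm e^{a_l^2/64}\le\mathrm e^{17}K^3W(x)$. Integrating the resulting tail bound gives $\sum_l\gamma_l(x+u)a_l^3\le C\log^{3/2}(\mathrm eKW(x))$.

We now differentiate $F$, using $\nabla\gamma_l=\gamma_l(s_l-s)$, $\|\nabla s_l\|\le1$ and $\sum_l\gamma_l(s_l-s)=0$. At the point $x+u$,

$$|\nabla F|\le\sum_l\gamma_l\bigl(|s_l-s|^3+2|s_l-s|\bigr)\le C\log^{3/2}(\mathrm eKW(x)).$$

Taking expectations and using $\mathbb P(W(X_1)>K\mathrm e^t)\le\mathrm e^{-t}$ completes the proof. ∎

### 6.2. One amplification bound for all merge plans

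Fix any $0<\tau_0<\tau_1$ and work in the coordinates of (1). A *merge plan* is a finite tree of noise intervals with root $[\tau_0,\tau_1]$, in which the children of each node partition its interval. Vanilla, progressive, sequential consistency and sequential BOOT distillation, as defined in [1], are examples.

Each node $I$ carries an arbitrary student map $f_I$. Its target $f_I^\star$ is the composition of its children's students, from high noise to low noise. At a leaf, the target is the exact flow.

An input at the root determines an input $x_I$ at every node. The first child receives its parent's input, and each later child receives the output of the preceding child's student. The *total residual* is

$$\mathcal R=\sum_I|f_I(x_I)-f_I^\star(x_I)|.$$

As in the distribution-shift term of [1], residuals are measured at the inputs that the students receive.

**Theorem 6.3 (Entropy bounds error amplification).** *Under Assumption 3.2, let $(x_\tau)$ be the teacher trajectory from $x_{\tau_1}\sim p_{\tau_1}$, and let $\rho=c\sqrt{\tau_0}\,\log^{-3/2}(\mathrm eK)$. There is a function $S\ge0$ of this trajectory with*

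$$\mathbb ES\le1+H$$

*such that, for every merge plan and all students with $\mathcal R<\rho\,\mathrm e^{-S}$,*

$$|f_{[\tau_0,\tau_1]}(x_{\tau_1})-x_{\tau_0}|\le\mathrm e^S\,\mathcal R.$$

*Proof of Theorem 6.3.* Define

$$F^*_\tau=\sup_{|u|\le\rho}F_\tau(x_\tau+u),\qquad S=\frac12\int_{\tau_0}^{\tau_1}F_\tau^*\,d\tau.$$

Since $x_\tau\sim p_\tau$, Lemma 6.2 and (2) give

$$\mathbb ES\le H+C\rho\,\tau_0^{-1/2}\log^{3/2}(\mathrm eK)\le H+1$$

for sufficiently small $c$.

By induction on the tree, the root student's output is the endpoint of a path with jumps. This path follows the exact flow, and it jumps by $f_I(x_I)-f_I^\star(x_I)$ at the lower endpoint of each interval $I$. Let $u$ be its difference from $x_\tau$.

The Hessian of the mixture satisfies

$$\nabla s_\tau=\sum_k\gamma_{k,\tau}\Bigl[(s_{k,\tau}-s_\tau)(s_{k,\tau}-s_\tau)^\top-(\Sigma_k+\tau I)^{-1}\Bigr]\preceq F_\tau I.$$

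Between jumps, and as long as $|u|\le\rho$, we therefore have $-\frac d{d\tau}|u|^2\le F_\tau^*|u|^2$. Grönwall's inequality gives $|u|\le\mathrm e^S\mathcal R<\rho$ up to and including any first exit from this ball. No exit can occur, so the bound holds at $\tau_0$. ∎

By Markov's inequality, the amplification factor is at most $(\mathrm eK)^{1/\delta}$ on all but a fraction $\delta$ of the seeds. This bound does not depend on the dimension, the separation, the covariances or the number of steps. The shape and depth of the merge plan enter only through the residuals.

## 7. Conclusion

We determined, up to logarithmic factors, how many affine experts are needed to distill a Gaussian mixture teacher. The formal expansion has $K^T$ terms, but in the limit of many steps the worst-case loss with $N$ experts is $K/N$ for $N$ between $K$ and nearly $K^2$. The reason is an inequality valid for all data: conditioning on a label moves the latent code by roughly the square root of the information in that label. The same entropy bounds the typical amplification of small errors under every merge plan.

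Several questions remain. We do not know whether the factor $\log(1+\Lambda)$ in Theorem 4.2 can be replaced by a constant, which would remove the dimension from (7). The optimal rate for $N\gg K^2$ is open, as is a bound that holds uniformly over coarse DDIM grids. Finally, we have not analyzed the complexity of the gates or the student's optimization error. Our results indicate that these are the places to look for the difficulty of multimodal distillation.
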